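\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Val}{\mathsf{Val}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title[Simulation complexity of portfolio optimization]{Nested policy iteration and the simulation complexity of multi-period portfolio optimization with serially dependent returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

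\begin{abstract}
We determine how the number of market simulations needed to solve a $K$-period portfolio problem grows with $K$. Returns may depend on the whole past. The utility is quadratic with cone constraints, or of power or exponential type with convex constraints. Suppose that trading can reduce the expected loss by at most a factor $\rho$; for unconstrained quadratic utility this is one plus the squared maximal Sharpe ratio. Then, for large $K$, the worst-case cost of relative accuracy $\varepsilon$ is
\[
K^{\Theta(\log\rho+\log\log(1/\varepsilon))}.
\]
The upper bound rests on a universal inequality: one step of policy iteration reduces the worst relative error from $\delta$ to at most $\min\{3\delta/4,2\delta^2\}$, whatever the horizon, the number of assets and the law of the returns. The lower bound holds for every simulation-based method, including the training of neural networks. Thus the cost is polynomial in $K$ at each fixed accuracy, but no method is polynomial in $K$ and $1/\varepsilon$ jointly. For quadratic utility with bounds on the portfolio proportions we obtain a weaker approximation scheme.
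\end{abstract}
\maketitle

\section{Introduction}

An investor who rebalances repeatedly has to hedge against changes in future investment opportunities. When returns are serially dependent, these opportunities are described by a high-dimensional state, and dynamic programming on a grid is out of reach. Practical methods therefore work with a simulator of the market. They fit value functions by regression \cite{BGSS}, or they train neural networks to represent the policy \cite{TW,LNSZ,CD}.

The problem is to
\begin{equation}\label{eq:problem}
\text{minimize}\quad \E[-U(W_K)]
\end{equation}
over constrained trading strategies in $p$ assets, where $U$ is a utility function and $W_K$ is the wealth after $K$ periods. Lim, Neufeld, Sabanis and Zhang \cite{LNSZ} take \eqref{eq:problem} as the main application of their Langevin algorithm e-TH$\varepsilon$O POULA, with the aim of giving deep learning in finance a rigorous basis. Their guarantee concerns one step of dynamic programming: the networks of the later periods are frozen, and one further network is trained. It compares the result with the best parameters of that network, with constants exponential in their number. It does not bound the distance to the optimal strategy, and for their serially dependent model no benchmark value is available.

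This leaves a basic question open. How much simulation does it take to solve \eqref{eq:problem} to a prescribed accuracy? The classical general bounds for multistage stochastic programs are exponential in $K$ \cite{SN,LZ}, and such programs are widely regarded as intractable \cite{SN}.

We answer the question for the three classical utilities. The cost is a power of $K$, and the exponent has the exact order $\log\rho+\log\log(1/\varepsilon)$, where $\rho$ measures how profitable the market can be. The two halves of the proof reflect one mechanism. Policy iteration squares the error, so a few nested layers of simulation suffice. Conversely, a hedging opportunity can be hidden so that detecting it multiplies the work by a power of $K$ while its value is only squared, and this can be repeated.

We end with some notation. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, $\log$ for the binary logarithm and $\ln$ for the natural one. We set $\sgn 0=1$.

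\section{Nested policy iteration: Setting and definition}

\subsection{Setting}\label{sec:setting}
A market consists of a Borel space $\mathcal S$ and probability kernels $P_0,\dots,P_{K-1}$ from $\mathcal S$ to $\mathcal S\times\R^p$. Given the past, the next state and the excess return $(S_{k+1},R_k)$ have law $P_k(S_k,\cdot)$. The state may be the entire history, so every form of serial dependence is allowed. All quantities are discounted. Trading decisions $g_k$ take values in a set $D\subseteq\R^p$. We treat three problems.

\begin{enumerate}
\item \emph{Quadratic utility.} The set $D$ is a closed convex cone, such as $\R^p$ or $[0,\infty)^p$. Wealth evolves by $W_{k+1}=W_k+\langle g_k,R_k\rangle$, and $U(W)=-(W-\gamma/2)^2$.
\item \emph{Power utility.} The set $D$ is compact and convex and contains $0$. Wealth evolves by $W_{k+1}=W_k(1+\langle g_k,R_k\rangle)$, where $W_0>0$ and the last factor is positive on $D$. Here $U(W)=-W^{-a}$ with $a>0$.
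\item \emph{Exponential utility.} The set $D$ is as in (ii), wealth evolves as in (i), and $U(W)=-e^{-aW}$ with $a>0$.
\end{enumerate}

Each of them can be written as
\begin{equation}\label{eq:reduced}
\text{minimize}\quad\E[x_K^2],\qquad x_{k+1}=\Phi(x_k,u_k,R_k),\qquad (x_k,u_k)\in\cK,
\end{equation}
with a closed convex cone $\cK$. In (i) take $x=\gamma/2-W$, $u=g$, $\cK=\R\times D$ and $\Phi=x-\langle u,R\rangle$. In (ii) and (iii) take $x=\sqrt{-U(W)}$, $u=xg$ and $\cK=\{(x,xg):x\ge0,\ g\in D\}$, with
\[
\Phi=x(1+\langle u/x,R\rangle)^{-a/2}\qquad\text{and}\qquad\Phi=xe^{-a\langle u/x,R\rangle/2},
\]
respectively, and $\Phi(0,0,R)=0$. We use the following properties. The map $\Phi$ is positively homogeneous in $(x,u)$, and $\Phi(x,0,R)=x$. In (i) it is linear. In (ii) and (iii) it is nonnegative and convex, being the perspective of a convex function, and hence subadditive.

A \emph{cost function} is a family $V_k(s,x)=J_k(s,\sgn x)x^2$, $0\le k\le K$, with $J_k\ge0$ bounded and Borel and $J_K=1$. It is convex and continuously differentiable in $x$. We write $\partial V_k(s,x)=J_k(s,\sgn x)x$ for half of its derivative. With $(S',R)\sim P_k(s,\cdot)$, put
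\[
G^V_k(s,x,u)=\E[V_{k+1}(S',\Phi(x,u,R))],\qquad (TV)_k(s,x)=\inf_{u:(x,u)\in\cK}G^V_k(s,x,u).
\]
The function $G_k^V$ is convex in $u$. The recursion $V^*=TV^*$ gives the least expected loss over all adapted, possibly randomized, strategies.

For a sign $\sigma$, which is always $1$ in (ii) and (iii), let $\mathcal U_\sigma=\{u:(\sigma,u)\in\cK,\ |u|\le1\}$. A \emph{policy} $\pi$ draws a point of $\mathcal U_{\sgn x}$ from a law depending on $(k,s,\sgn x)$ and plays $|x|$ times this point. Let $V^\pi$ be its expected loss, and define its worst relative error by
\[
\delta(\pi)=\sup_{k,\,s,\,x\ne0}\frac{V^\pi_k(s,x)}{V^*_k(s,x)}-1 .
\]
An \emph{improvement} of $\pi$ is a deterministic policy that minimizes $G_k^{V^\pi}(s,x,\cdot)$ everywhere. Passing to an improvement is one step of Howard's policy iteration \cite{Howard}.

A \emph{planner} is a randomized procedure that knows $U$, $D$, $\mathcal S$, $K$, the accuracy and the constants in the assumptions below. It can access the kernels only through \emph{calls}. A call names a pair $(k,s)$ and returns a fresh sample of $P_k(s,\cdot)$. At each date the planner observes the past, makes calls and trades. Its \emph{cost} is the largest expected number of calls spent on one decision. Offline training is charged to the first decision. The planner is \emph{$\varepsilon$-optimal} if its expected loss is at most $(1+\varepsilon)V_0^*(S_0,x_0)$.

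\subsection{Algorithm}\label{sec:algorithm}
Fix $\varepsilon\in(0,1/2]$ and the constants $\rho,B$ of Section \ref{sec:assumptions}. Define
\[
e_0=\varepsilon,\qquad e_{i+1}=\max\{8e_i/7,\ \sqrt{e_i}/2\},\qquad n=\min\{i:e_i\ge\rho-1\},\qquad \delta_j=e_{n-j},
\]
and
\[
\Gamma^2=2KB^2\rho^4,\qquad M_j=\lceil 8\cdot10^4K^5B^2\rho^{14}\delta_j^{-4}\rceil,\qquad\lambda_j=(\Gamma^2M_j)^{-1/2}.
\]
We define randomized procedures $\Act_j$ and $\Val_j$ for $0\le j\le n$. Every invocation uses fresh randomness. Set $\Act_0=0$ and $\Val_j(K,\cdot,\cdot)=1$.

\smallskip
\noindent\textbf{Procedure $\Val_j(k,s,\sigma)$ for $k<K$.} Compute $u=\Act_j(k,s,\sigma)$, draw $(S',R)\sim P_k(s,\cdot)$ and put $y=\Phi(\sigma,u,R)$. Let $N=\lfloor y^2+\xi\rfloor$ with $\xi$ uniform on $[0,1]$. Return the sum of $N$ independent runs of $\Val_j(k+1,S',\sgn y)$.

\smallskip
\noindent\textbf{Procedure $\Act_j(k,s,\sigma)$ for $j\ge1$.} Start from $u_1=0$. For $m=1,\dots,M_j$, draw $(S',R)\sim P_k(s,\cdot)$ and set
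\begin{equation}\label{eq:sgd}
H_m=\nabla_u(\Phi^2)(\sigma,u_m,R)\,\Val_{j-1}\big(k+1,S',\sgn\Phi(\sigma,u_m,R)\big),\qquad u_{m+1}=\mathrm{Proj}_{\mathcal U_\sigma}(u_m-\lambda_jH_m).
\end{equation}
Return the average of $u_1,\dots,u_{M_j}$.

\smallskip
Let $\pi_j$ be the policy given by $\Act_j$. \emph{Nested policy iteration} is the planner that trades according to $\pi_n$.

\begin{remark}
The branching in $\Val_j$ is the classical splitting method \cite{KH}. It is used because the loss along a single path need not have a variance polynomial in $K$. Each call is accompanied by $O(p)$ arithmetic operations, an evaluation of $\Phi$ and its gradient, and at most one projection. The number of calls therefore controls the running time as well.
\end{remark}

\section{Non-asymptotic complexity bounds}

\subsection{Assumptions}\label{sec:assumptions}
Holding only cash gives $V^*_k(s,x)\le x^2$. The first assumption limits the gain from trading.

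\begin{assumption}\label{asm:rho}
There is $\rho\ge2$ such that $V_k^*(s,x)\ge x^2/\rho$ for all $k,s,x$.
\end{assumption}

The second assumption concerns a single period.

\begin{assumption}\label{asm:B}
There is $B\ge1$ such that the following hold for all $k,s,\sigma$.
\begin{enumerate}
\item For every cost function $V$ with $1/\rho\le J\le\rho$, the infimum defining $(TV)_k(s,\sigma)$ is attained in $\mathcal U_\sigma$.
\item For $u\in\mathcal U_\sigma$ we have $\E[\Phi(\sigma,u,R)^4]\le B$ and $\E[|\nabla_u(\Phi^2)(\sigma,u,R)|^2]\le B$.
\end{enumerate}
\end{assumption}

By measurable selection an optimal policy then exists, and every policy with $\delta(\pi)\le\rho-1$ has an improvement.

\begin{remark}\label{rem:assumptions}
We comment on the meaning of these conditions.
\begin{enumerate}
\item For a trading gain $X$ we have $\min_t\E[(1-tX)^2]=(1+\E[X]^2/\Var X)^{-1}$. So for quadratic utility, Assumption \ref{asm:rho} holds if no strategy has a Sharpe ratio above $\sqrt{\rho-1}$ from any state. If the one-period Sharpe ratios are at most $\theta_k$, backward induction shows that any $\rho\ge\prod_k(1+\theta_k^2)$ works. When $K$ dates divide a fixed calendar period, the usual scaling is $\theta_k^2=O(1/K)$, and $\rho$ does not grow with $K$.
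\item The radius $1$ in $\mathcal U_\sigma$ is a choice of units, since $(u,R)$ can be replaced by $(u/t,tR)$. Hence Assumption \ref{asm:B}(i) is no restriction for compact $D$. For quadratic utility with $\E[RR^\top]\succeq\kappa^2I$, a minimizer satisfies $\E[\Phi^2]\le\rho^2$, so $|u|\le(1+\rho)/\kappa$. After rescaling, $B$ is polynomial in $\rho$, $1/\kappa$ and $\sup_{k,s}\E[|R|^4]$.
\item Neither smoothness in the state nor mixing is required. The bounds must, however, be uniform in the state. The Gaussian autoregressive returns of \cite{LNSZ} meet the conditions for problem (i) only after their conditional mean is clipped.
\end{enumerate}
\end{remark}

The experiments in \cite{TW,LNSZ} combine quadratic utility with constraints on proportions:
\begin{equation}\label{eq:box}
\text{minimize}\quad\E[(W_K-\gamma/2)^2],\qquad W_{k+1}=W_k(1+\langle g_k,R_k\rangle),\quad g_k\in D,\quad W_0=1 .
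\end{equation}
This problem is not homogeneous. We treat it separately, under the following condition alone.

\begin{assumption}\label{asm:box}
The set $D$ is a closed convex subset of the unit ball containing $0$. There are $L,B\ge1$ with $|\gamma|\le L\le K/4$ such that, for all $k,s$, $g\in D$ and $v\in\R^p$,
\[
|\langle g,R\rangle|\le\tfrac12\ \text{ a.s.},\qquad\E[\langle g,R\rangle^2]\le\tfrac LK,\qquad\E[\langle v,R\rangle]^2\le\tfrac LK\E[\langle v,R\rangle^2],\qquad\E[|R|^2]\le B .
\]
\end{assumption}

\subsection{Main results}
In a general control problem with horizon $K$, policy iteration may need $K$ steps. For portfolio problems its speed depends on no parameter at all.

\begin{theorem}\label{thm:howard}
Let Assumptions \ref{asm:rho} and \ref{asm:B} hold. If $\delta(\pi)\le\rho-1$ and $\pi'$ is an improvement of $\pi$, then
\[
\delta(\pi')\le\min\left\{\tfrac34\,\delta(\pi),\ 2\,\delta(\pi)^2\right\}.
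\]
\end{theorem}

This bounds the depth of the recursion in Section \ref{sec:algorithm}.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{asm:rho} and \ref{asm:B} hold, let $\varepsilon\in(0,1/2]$, and put
\[
n_+=\log\log(1/\varepsilon)+6\log\rho+18 .
\]
Nested policy iteration is $\varepsilon$-optimal from every initial condition, and its cost is at most
\[
(21KB\rho^3)^{6n_+}\varepsilon^{-8}.
\]
With at most $(21KB\rho^3)^{6n_++6}\varepsilon^{-10}$ calls in expectation, the optimal value can be estimated to relative error $2\varepsilon$ with probability at least $3/4$.
\end{theorem}

The state space does not appear in these bounds, and $p$ enters only through $\rho$ and $B$. The next result shows that both growing terms in $n_+$ are needed.

\begin{theorem}\label{thm:lower}
Let $\rho\ge2$ and $0<\varepsilon\le2^{-40}$. Put
\[
n_-=\Big\lfloor\tfrac1{10}\log\tfrac\rho2\Big\rfloor+\Big\lfloor\log\big(\tfrac1{20}\log\tfrac1\varepsilon\big)\Big\rfloor ,
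\]
and let $K\ge2^{22}n_-\ln^2\rho$. Consider unconstrained quadratic utility in arbitrage-free markets with one asset, finitely many states and returns in $\{-1,0,1\}$, which satisfy Assumptions \ref{asm:rho} and \ref{asm:B} with $B=16$. A planner that is $\varepsilon$-optimal in all these markets makes, in one of them, at least
\[
\frac14\left(\frac{K}{2^{22}\,n_-\ln^2\rho}\right)^{n_-/6}
\]
calls in expectation before its first trade.
\end{theorem}

Fix $B\ge16$. Let $\mathcal Q(K,\rho,\varepsilon)$ be the least worst-case cost of a planner that is $\varepsilon$-optimal for all problems satisfying Assumptions \ref{asm:rho} and \ref{asm:B}.

\begin{corollary}\label{cor:sharp}
Let $\rho\ge2$, $0<\varepsilon\le2^{-40}$ and $\Lambda=\log\rho+\log\log(1/\varepsilon)$. Then
\[
\frac{\Lambda}{480}\le\liminf_{K\to\infty}\frac{\log\mathcal Q(K,\rho,\varepsilon)}{\log K}\le\limsup_{K\to\infty}\frac{\log\mathcal Q(K,\rho,\varepsilon)}{\log K}\le54\Lambda .
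\]
Moreover $\mathcal Q(K,2,1/K)=K^{\Theta(\log\log K)}$. In particular, no planner has a cost polynomial in $K$ and $1/\varepsilon$.
\end{corollary}

Problem \eqref{eq:box} also has a cost polynomial in $K$ at each fixed accuracy. Here we have not determined the order of the exponent.

\begin{theorem}\label{thm:box}
Let Assumption \ref{asm:box} hold and let $\nu\in(0,1)$. There is $C=C(L,\nu)$ such that, for every $\varepsilon\in(0,1/2]$, some planner of cost at most $(KB/\varepsilon)^{C\varepsilon^{-\nu}}$ solves \eqref{eq:box} up to an additive error $\varepsilon$.
\end{theorem}

\section{Comparison with the literature and contributions}

\subsection{Related work}
Sample average approximation \cite{SN}, dynamic stochastic approximation \cite{LZ} and sparse sampling \cite{KMN} allow large exogenous state spaces, at a cost exponential in the horizon. For general Markov decision processes this is unavoidable \cite{KMN}. The consistency theorems for neural network policies in \cite{TW,CD} concern minimizers of the training objective and do not bound the work needed to find them. Three lines of research are closer to our results.

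\begin{enumerate}
\item \emph{Policy iteration.} Its relation to Newton's method goes back to \cite{Kleinman,PB}, and rates for controlled diffusions are proved in \cite{KSS}. The constants in these results depend on the model. A recent variant for constrained portfolio choice is studied in \cite{HKJ}. Implementing policy improvement by simulation is the rollout method of \cite{TG}, and it is iterated for optimal stopping in \cite{KS}. What is new in Theorem \ref{thm:howard} is a global rate with absolute constants.
\item \emph{Shallow nested simulation.} For optimal stopping, \cite{GC} obtains a cost polynomial in the horizon and exponential in a power of $1/\varepsilon$. Unrolled mirror descent \cite{ZJ} gives a similar trade-off for a class of convex multistage programs. Theorem \ref{thm:box} is in this spirit. For entropy-regularized discounted problems, \cite{Grill} uses smoothness to pass from accuracy $\varepsilon$ to accuracy $\sqrt\varepsilon$ in recursive calls. Our schedule $(\delta_j)$ uses the same idea, without regularization or discounting.
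\item \emph{Multilevel Picard methods.} These have polynomial cost for semilinear heat equations \cite{HJK} and for Bellman equations with a fixed discount factor \cite{BJKK}. They exploit the smoothing of the heat kernel or the discounting. Theorem \ref{thm:lower} shows that a fully polynomial method for \eqref{eq:problem} needs some structure beyond our assumptions.
\end{enumerate}

Several tools in the proofs are known. The coefficient $J^*$ of $V^*$ is the opportunity process of \cite{CK,CS,Nutz}. The estimate \eqref{eq:energy} is a multiplicative form of the energy inequality for increasing processes \cite{Garsia}. The analysis of \eqref{eq:sgd} is the standard one of \cite{NJLS}. The lazy simulation in Lemma \ref{lem:compose} follows the method used for composition theorems in query complexity \cite{GLSS}.

\subsection{Contributions}
To our knowledge, the following are new.
\begin{enumerate}
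\item Policy iteration for the classical portfolio problems converges globally and quadratically, with absolute constants.
\item Under arbitrary serial dependence, these problems can be solved at a cost polynomial in the horizon, with an exponent only doubly logarithmic in $1/\varepsilon$. The error is measured against the true optimum.
\item The order of this exponent is optimal in both $\rho$ and $\varepsilon$, among all methods that learn the market by simulation.
\end{enumerate}
These are statements about complexity. The constants of nested policy iteration are far too large for practical use, and we make no claim about the performance of e-TH$\varepsilon$O POULA in any particular market.

\section{Proofs of the main results}

\subsection{Convergence of policy iteration}
We begin with a first-order condition, in a form that also applies when $x$ and $x'$ have opposite signs.

\begin{lemma}\label{lem:foc}
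Let $V$ be a cost function, let $u'$ minimize $G_k^V(s,x',\cdot)$, and let $(x,u)\in\cK$. Suppose that $|u'|\le|x'|$ and $|u|\le|x|$. With $\Phi'=\Phi(x',u',R)$ and $\Phi=\Phi(x,u,R)$,
\[
\E[\partial V_{k+1}(S',\Phi')\,\Phi]\ge\partial(TV)_k(s,x')\,x .
\]
\end{lemma}

\begin{proof}
For $t\ge0$ the pair $(x'+tx,u'+tu)$ belongs to $\cK$. Hence
\[
(TV)_k(s,x'+tx)\le G_k^V(s,x'+tx,u'+tu)\le\E[V_{k+1}(S',\Phi'+t\Phi)].
\]
The second step is an equality in case (i). In the other cases it follows from subadditivity of $\Phi$ and monotonicity of $V_{k+1}(S',\cdot)$ on $[0,\infty)$. The outer terms agree at $t=0$, so we may compare their right derivatives there. Differentiation under the expectation is allowed because $J$ is bounded and $\Phi,\Phi'\in L^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:howard}}]
Write $V=V^\pi$, $V'=V^{\pi'}$ and $\delta=\delta(\pi)$. Since $V_k$ is an average of values of $G_k^V$,
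\begin{equation}\label{eq:order}
V^*=TV^*\le TV\le V\le(1+\delta)V^*.
\end{equation}
Fix an initial date, which we relabel $0$, an initial state $s$ and $x\neq0$. Let $v,v',v^*$ be the values of $V,V',V^*$ there. Run $\pi'$ and an optimal policy on the same market path. This gives processes $x_k'$ and $x_k^*$ adapted to the market filtration $(\mathcal F_k)$. Define
\[
A_0=1,\qquad A_{k+1}=A_k\,\frac{V_k(S_k,x_k')}{(TV)_k(S_k,x_k')},\qquad A=A_K,
\]
where the ratio is $1$ if $x_k'=0$. By \eqref{eq:order} the process $(A_k)$ is nondecreasing and bounded. Note that $A_{k+1}$ is $\mathcal F_k$-measurable. Put
\[
X_k=A_kV_k(S_k,x_k'),\qquad Y_k=A_k\,\partial V_k(S_k,x_k')\,x_k^* .
\]
Since $\pi'$ attains $TV$, the process $X$ is a martingale. By homogeneity,
\[
A_{k+1}\,\partial(TV)_k(S_k,x'_k)=A_k\,\partial V_k(S_k,x'_k),
\]
so Lemma \ref{lem:foc} shows that $Y$ is a submartingale. Both processes start at $v$. Therefore
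\begin{equation}\label{eq:duality}
v=\E[A\,x_K'^2]\le\E[A\,x_K'x_K^*].
\end{equation}

\emph{The quadratic bound.} Suppose that $\delta<1$. Define a probability measure by $\E'[Z]=\E[Zx_K'^2]/v'$, and let $m_i=\E'[A^i]$. By \eqref{eq:duality} and the Cauchy--Schwarz inequality, $v'm_1=v\le(v'm_2v^*)^{1/2}$. Thus $v'/v^*\le m_2/m_1^2$.

Let $Z\ge0$ be bounded and $\mathcal F_k$-measurable. The martingale property of $X$ and the inequality $V\le(1+\delta)V'$ give
\[
\E'[Z(A-A_k)]=\frac1{v'}\E[ZA_k(V_k-V_k')(S_k,x_k')]\le\delta\,\E'[ZA_k].
\]
Telescoping $(A-A_k)^2$ shows that $(A-1)^2\le2\sum_k(A_{k+1}-A_k)(A-A_k)$. Taking $Z=A_{k+1}-A_k$ above, we obtain
\begin{equation}\label{eq:energy}
\E'[(A-1)^2]\le2\delta\,\E'\Big[\sum_k(A_{k+1}-A_k)A_k\Big]\le\delta\,\E'[A^2-1].
\end{equation}
Hence $(1-\delta)m_2\le2m_1-(1+\delta)\le m_1^2/(1+\delta)$, and so
\begin{equation}\label{eq:quadratic}
v'/v^*\le(1-\delta^2)^{-1}.
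\end{equation}

\emph{The linear bound.} Now let $\delta$ be arbitrary. Let $\tau$ be the first $k<K$ with $A_{k+1}>2$, and let $\tau=K$ if there is none. This is a stopping time, $A_\tau\le2$, and $\{\tau<K\}=\{A>2\}$. Let $Z=A$ on $\{\tau=K\}$ and $Z=2(1+\delta)$ otherwise. Then $Z$ is $\mathcal F_\tau$-measurable and
\[
Y_\tau\le\big(Z\,X_\tau\,V_\tau^*(S_\tau,x_\tau^*)\big)^{1/2}.
\]
Indeed, there is nothing to prove unless $x_\tau'x_\tau^*>0$, and in that case $Y_\tau^2=A_\tau X_\tau V_\tau(S_\tau,x_\tau^*)$. The process $V_k^*(S_k,x_k^*)$ is a martingale. Optional stopping and the Cauchy--Schwarz inequality therefore yield
\[
v^2\le v^*\,\E[ZX_\tau]=v^*\,\E[ZAx_K'^2].
\]
On each of the events $\{A\le2\}$ and $\{A>2\}$ we have $Z-1\le(2+4\delta)(1-1/A)$. Consequently
\[
v^2\le v^*\big(v+(2+4\delta)(v-v')\big).
\]
With $r=v/v^*\in[1,1+\delta]$, this reads
\[
\frac{v'}{v^*}\le r-\frac{r(r-1)}{2+4\delta}.
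\]
The right side increases on $[1,1+\delta]$, and its value at $1+\delta$ is at most $1+3\delta/4$.

Thus $\delta(\pi')\le3\delta/4$, which is at most $2\delta^2$ when $\delta\ge3/8$. For smaller $\delta$ the bound $2\delta^2$ follows from \eqref{eq:quadratic}.
\end{proof}

\subsection{The upper bound}
The first lemma controls the effect of inexact minimization. The second shows that the procedures achieve the required precision.

\begin{lemma}\label{lem:inexact}
Let $\pi,\pi'$ be as in Theorem \ref{thm:howard}. Suppose that the action $\hat u$ of a policy $\hat\pi$ satisfies $\E[G_k^{V^\pi}(s,\sigma,\hat u)]\le(TV^\pi)_k(s,\sigma)+\eta$ for all $k,s,\sigma$. Then $V^{\hat\pi}\le\exp(2K\rho^{3/2}\sqrt\eta)\,V^{\pi'}$.
\end{lemma}

\begin{lemma}\label{lem:sampling}
Let Assumptions \ref{asm:rho} and \ref{asm:B} hold, and suppose that $\delta(\pi_j)\le\rho-1$.
\begin{enumerate}
\item The output of $\Val_j(k,s,\sigma)$ has mean $V_k^{\pi_j}(s,\sigma)$ and second moment at most $2KB\rho^4$. In expectation it involves at most $K\rho^2$ invocations of $\Act_j$, each followed by one call.
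\item If $j<n$, the output $\hat u$ of $\Act_{j+1}(k,s,\sigma)$ satisfies
\[
\E[G_k^{V^{\pi_j}}(s,\sigma,\hat u)]\le(TV^{\pi_j})_k(s,\sigma)+\Gamma M_{j+1}^{-1/2}.
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
We show by induction that $\delta(\pi_j)\le\min\{\delta_j,\rho-1\}$. For $j=0$ this is Assumption \ref{asm:rho}. Let $j\ge1$, so that $\delta_j<\rho-1$. Since $\delta_{j-1}$ equals $8\delta_j/7$ or $\sqrt{\delta_j}/2$, Theorem \ref{thm:howard} shows that an improvement of $\pi_{j-1}$ has error at most $6\delta_j/7$. Our choice of $M_j$ gives $\Gamma M_j^{-1/2}\le\delta_j^2/(196K^2\rho^5)$. By Lemmas \ref{lem:inexact} and \ref{lem:sampling},
\[
1+\delta(\pi_j)\le(1+6\delta_j/7)\,e^{\delta_j/(7\rho)}\le1+\delta_j .
\]
The last step holds because $(1+6\delta_j/7)/(1+\delta_j)\le1-\delta_j/(7\rho)$. This completes the induction, and in particular $\delta(\pi_n)\le\varepsilon$.

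Induction also gives $e_i\ge\varepsilon^{2^{-i}}/4$. Hence $\prod_{j=1}^n\delta_j^{-1}\le4^n\varepsilon^{-2}$. Moreover $e_i\ge1/8$ once $i\ge\log\log(1/\varepsilon)$, and each further step multiplies $e_i$ by at least $8/7$. Since $1/\log(8/7)<5.2$, we get $n\le n_+$.

Let $Q_j$ be the cost of $\Act_j$. Then $Q_0=0$, and Lemma \ref{lem:sampling} gives $Q_j\le M_j(1+K\rho^2(1+Q_{j-1}))$. Therefore
\[
1+Q_n\le\prod_{j=1}^n3K\rho^2M_j\le(3\cdot10^5\cdot4^4K^6B^2\rho^{16})^n\varepsilon^{-8}\le(21KB\rho^3)^{6n_+}\varepsilon^{-8}.
\]
Finally, average $\lceil8KB\rho^6\varepsilon^{-2}\rceil$ independent runs of $\Val_n(0,s,\sigma)$. The mean of the average lies within a factor $1+\varepsilon$ of $V_0^*(s,\sigma)\ge1/\rho$, and its variance is at most $\varepsilon^2/(4\rho^2)$. Each run costs at most $K\rho^2(1+Q_n)$. Chebyshev's inequality gives the last assertion.
\end{proof}

\subsection{The lower bound}
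In this subsection $n=n_-$, and
\[
h=\lfloor K/(5n)\rfloor,\qquad q=\big\lfloor(h/(64\ln^2\rho))^{1/6}\big\rfloor,\qquad\psi(y)=(1+\rho^{-2y})^{-1}.
\]
The hypotheses of Theorem \ref{thm:lower} ensure that $n,h,q\ge1$. Let $M$ be a large integer. We build a random market from \emph{blocks}. Each block has a level in $\{0,\dots,n\}$ and a bit $b\in\{0,1\}$.

A block of level $0$ lasts one period. Its return is $\pm1$, with mean $0$ if $b=0$ and mean $\sqrt{1-1/\rho}$ if $b=1$.

A block of level $j\ge1$ lasts $2h+1$ periods. In period $t\le2h$ a fair sign $\omega_t$ is drawn. The return is $\omega_t$ for odd $t$ and $0$ for even $t$. In the last period the return is $0$, and a label $i$ is drawn uniformly from $\{1,\dots,M\}$. The market then enters a block of level $j-1$, the \emph{child} attached to $(\omega,i)$.

The bits of the children are fixed before trading starts, as follows. Assign an independent fair sign $\zeta(v)$ to each sign string $v$ of length less than $2h$, and define the score
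\[
Y_b(\omega)=h^{-1/2}\sum_{1\le t\le2h,\ t\equiv b\ (\mathrm{mod}\ 2)}\zeta(\omega_1,\dots,\omega_{t-1})\,\omega_t .
\]
Given $\zeta$, the bits of the children are independent, and the child $(\omega,i)$ has bit $1$ with probability $\psi(Y_b(\omega))$. Different blocks use independent randomness. So the bit of a block decides whether news about its children arrives at dates when it can be hedged.

To start the market, draw a fair bit $b^\circ$. The first return is a fair sign. The outcome $+1$ leads to a block of level $n$ with bit $b^\circ$, and $-1$ leads to one with bit $1-b^\circ$. After the block of level $0$ all returns vanish. The construction uses $n(2h+1)+2\le K$ periods. The state is the list of signs and labels drawn along the path so far; at a state not reachable at the given date, nothing moves. Each realization of the bits defines an arbitrage-free market, and only the kernels of the blocks of level $0$ depend on the realization.

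Since $D=\R$, we have $V_k^*(s,x)=J_k^*(s)x^2$, and we call $J_k^*(s)$ the value. In a period with zero return, the value is the arithmetic mean of the next values. In a period whose return is a fair sign, with next values $J^\pm$,
\begin{equation}\label{eq:hedge}
\frac{(1-u)^2J^++(1+u)^2J^-}{2}=\frac{2J^+J^-}{J^++J^-}+\frac{J^++J^-}{2}\Big(u-\frac{J^+-J^-}{J^++J^-}\Big)^2,
\end{equation}
so the value is the harmonic mean. A block of level $0$ has value $1$ or $1/\rho$. Hence Assumption \ref{asm:rho} holds for every realization. Projecting $u$ onto $[-1,1]$ moves both $\sigma-u$ and $\sigma+u$ towards zero, which gives Assumption \ref{asm:B}(i). Part (ii) holds with $B=16$ because $|\Phi|\le2$.

\begin{lemma}\label{lem:gap}
For large $M$, the following holds with probability at least $7/8$. The values $J^\pm$ after the first period satisfy
\[
(-1)^{b^\circ}\,\frac{J^+-J^-}{J^++J^-}\ge3\sqrt\varepsilon .
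\]
\end{lemma}

\begin{proof}
Consider the event that, for every block of positive level and every $\omega$, the fraction of children $(\omega,i)$ with bit $1$ is within $M^{-1/3}$ of $\psi(Y_b(\omega))$. The number of conditions is polynomial in $M$. By Hoeffding's inequality, the probability of the event tends to $1$ as $M\to\infty$. Arithmetic and harmonic means are monotone and homogeneous. On this event the values therefore converge uniformly to the ideal values, which are obtained by replacing each fraction by $\psi(Y_b(\omega))$.

Let $\alpha_j$ and $\beta_j$ be the ideal values of a block of level $j$ with bit $0$ and bit $1$. Then $\alpha_0=1$ and $\beta_0=1/\rho$. Put $d_j=(\alpha_j-\beta_j)/(\alpha_j+\beta_j)$. After $2h$ periods of a block of level $j+1$, the ideal value is $F(Y_b(\omega))$, where
\[
F(y)=\alpha_j(1-\psi(y))+\beta_j\psi(y)=\tfrac12(\alpha_j+\beta_j)\big(1-d_j\tanh(y\ln\rho)\big).
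\]
By backward induction, the ideal value inside the block depends only on the date, the bit and the partial score. A period that does not change the score has two equal next values. The other periods take arithmetic means if $b=0$ and harmonic means if $b=1$. Let $Y$ be $h^{-1/2}$ times a sum of $h$ independent fair signs. Then, whatever the signs $\zeta$,
\[
\alpha_{j+1}=\E[F(Y)],\qquad\beta_{j+1}=1/\E[1/F(Y)].
\]
In particular $\beta_j\le\beta_{j+1}\le\alpha_{j+1}\le\alpha_j$, so $d_j\le d_0$.

Put $z_j=\alpha_j/\beta_j-1$ and $\vartheta=\tanh(Y\ln\rho)$. Since $\E[Y^4]\le3$, the Paley--Zygmund inequality gives $|Y|\ge1/2$ with probability at least $3/16$. On this event $|\vartheta|\ge(\rho-1)/(\rho+1)=d_0\ge1/3$. By the symmetry of $Y$,
\[
z_{j+1}=\E\left[\frac{d_j^2\vartheta^2}{1-d_j^2\vartheta^2}\right]\ge\frac3{16}\cdot\frac{d_j^2d_0^2}{1-d_j^4}\ge\frac1{96}\cdot\frac{d_j^2}{1-d_j^2}=\frac{z_j^2}{384(1+z_j)}\ge2^{-10}\min\{z_j,z_j^2\}.
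\]
Write $n=n_1+n_2$ for the two terms defining $n_-$. As $z_0\ge\rho/2\ge2^{10n_1}$, we have $z_{n_1}\ge1$. The numbers $y_j=2^{-10}\min\{z_j,1\}$ satisfy $y_{j+1}\ge y_j^2$, and so $y_n\ge2^{-10\cdot2^{n_2}}\ge\sqrt\varepsilon$. Thus $d_n=z_n/(2+z_n)\ge2^{10}\sqrt\varepsilon/3$. The claim follows for large $M$.
\end{proof}

The bit of a block thus has a visible effect on its value. It has almost no effect on any small set of its children.

\begin{lemma}\label{lem:hide}
Fix at most $q$ distinct children of a block, and a pattern of bits for them. Let $p_b$ be the probability of this pattern when the block has bit $b$. Then $|\ln(p_0/p_1)|\le1/(2q)$.
\end{lemma}

\begin{proof}
The prefixes of the strings $\omega$ of the chosen children form a binary tree with at most $q$ leaves. Call an internal node branching if it has two successors in this tree. The other internal nodes form maximal chains of consecutive depths. A path from the root to a leaf meets at most $q-1$ branching nodes and at most $q$ chains.

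A chain contributes the same amount to $\sqrt h\,Y_b(\omega)$ for all chosen $\omega$ below it. This amount is a sum of independent fair signs, and their number differs by at most one between $b=0$ and $b=1$. Couple the two sums so that one is a partial sum of the other, independently for each chain. A branching node contributes $\pm1$ for one value of $b$ and $0$ for the other. Under this coupling, $|Y_0(\omega)-Y_1(\omega)|\le2q/\sqrt h$ for every chosen $\omega$.

The functions $\ln\psi$ and $\ln(1-\psi)$ are Lipschitz with constant $2\ln\rho$. So the conditional probabilities of the pattern given the two sets of scores differ by a factor of at most $\exp(4q^2\ln\rho/\sqrt h)\le e^{1/(2q)}$. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:compose}
Let $1\le j\le n$, and let $\mathcal A$ be a randomized algorithm that adaptively reads bits of blocks of level $j-1$. There is an algorithm $\mathcal A'$ that reads only bits of level $j$ and whose output has the same joint law with $b^\circ$. Its expected number of reads is at most $2/q$ times that of $\mathcal A$.
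\end{lemma}

\begin{proof}
We may assume that $\mathcal A$ reads no bit twice. The algorithm $\mathcal A'$ runs $\mathcal A$ and generates the answers itself. Suppose that $\mathcal A$ asks for a child of a block with bit $b$. Let $\mu_0,\mu_1$ be the conditional laws of the answer, given the earlier answers for children of this block, under the two values of $b$.

If $b$ has already been read, or if this block has now received more than $q$ requests, read $b$ if necessary and answer according to $\mu_b$. Otherwise, apply Lemma \ref{lem:hide} to the numerator and the denominator of the conditional probabilities. It shows that the measure $\mu=\min\{\mu_0,\mu_1\}$ has mass at least $e^{-1/q}\ge1-1/q$. With probability equal to this mass, answer according to the normalization of $\mu$, without reading $b$. With the remaining probability, read $b$ and answer according to the normalization of $\mu_b-\mu$.

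In every case the answer has conditional law $\mu_b$. Given $b^\circ$ and the bits of level $j$, the families of children of different blocks are independent, and the law of each depends only on the bit of its parent. Hence the simulated run of $\mathcal A$ has the correct conditional law. Each of the first $q$ requests to a block causes a read with probability at most $1/q$. Any other read happens once per block, in a block with more than $q$ requests. Each kind of read accounts for at most $1/q$ times the expected number of requests.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Take $x_0=1$. Suppose that in each of our markets a planner makes at most $(q/2)^n/4$ calls in expectation before its first action $u$. A call can be answered by reading at most one bit of level $0$. Applying Lemma \ref{lem:compose} $n$ times, we obtain an algorithm with the same joint law of $(u,b^\circ)$ that reads at most $1/4$ bits of level $n$ in expectation.

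With probability at least $3/4$ this algorithm reads nothing. That event, and the output on it, are independent of $b^\circ$. Hence $(-1)^{b^\circ}u\le0$ with probability at least $3/8$. So there is a market satisfying the conclusion of Lemma \ref{lem:gap} in which $(-1)^{b^\circ}u\le0$ with probability at least $1/4$. The arithmetic mean dominates the harmonic mean. By \eqref{eq:hedge}, the expected loss in this market is therefore at least $(1+9\varepsilon/4)V_0^*$, even if all later decisions are optimal. The planner is not $\varepsilon$-optimal.

It remains to note that $h\ge K/(10n)$, so that $q/2\ge\frac14(K/(640n\ln^2\rho))^{1/6}\ge(K/(2^{22}n\ln^2\rho))^{1/6}$.
\end{proof}

\begin{remark}
The same bound holds for relative accuracy $\varepsilon$ in \eqref{eq:box} with $D=[0,1]^2$, when Assumption \ref{asm:box} is not imposed. Use two assets with returns $R$ and $-R$, and take $\gamma/2=1+2^{-K-1}$. The unconstrained optimal policy satisfies $|u_k|\le|x_k|\le1/2\le W_k$, so it is feasible. The constraints then leave the optimal value unchanged, and they can only increase the loss after a wrong first trade.
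\end{remark}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:sharp}}]
By Theorems \ref{thm:upper} and \ref{thm:lower}, both limits lie between $n_-/6$ and $6n_+$. Since $\Lambda\ge6$, we have $n_+\le9\Lambda$. Also $n_-\ge\max\{1,\Lambda/10-7\}\ge\Lambda/80$. For $\rho=2$ and $\varepsilon=1/K$, both $n_-$ and $n_+$ equal $\log\log K+O(1)$, which gives the last assertion.
\end{proof}

\subsection{Quadratic utility with constraints on proportions}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:box}}]
Put $c=\gamma/2$. Constants $C$ depend only on $L$ and $\nu$. Let $\E_k$ denote conditioning on the market and on all actions up to and including date $k$, and let $\|\cdot\|_k$ be the conditional $L^2$ norm. For any strategy, $r_k=\langle g_k,R_k\rangle$ satisfies $|\E_k[r_k]|\le L/K$ and $\|r_k\|_k^2\le L/K$. By Taylor's formula, $|\ln\E_k[(1+r_k)^m]|\le C_m/K$ for every real $m$. The maximal inequality for nonnegative supermartingales, applied with the exponent $2m$, gives
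\begin{equation}\label{eq:moments}
\E\big[\max_kW_k^m\big]\le C_m .
\end{equation}

\emph{The planner.} We run portfolios of levels $0,1,\dots,n$ along the observed path, each starting from wealth $1$, and trade as level $n$ does. Level $0$ holds cash. At each date the levels act in increasing order, and no level uses the choices of a higher one. Fix $j\ge1$. Mark level $j-1$ with a bar and level $j$ with a prime. Put
\[
\Pi_k=\prod_{i=k}^{K-1}(1+\bar r_i),\qquad a_k=\E_k[\Pi_k^2],\qquad b_k=\E_k[\Pi_k],
\]
so that $1/C\le a_k,b_k\le C$. Level $j$ chooses $g_k'$ by $M$ averaged steps of projected stochastic gradient descent on $D$, applied to
\[
G_k(g)=\E_k\big[(W_k'(1+\langle g,R_k\rangle)\Pi_{k+1}-c)^2\big].
\]
Each gradient sample is obtained by simulating the market and the lower levels up to date $K$. Its second moment is at most $CB(1+W_k')^4$. As in the proof of Lemma \ref{lem:sampling}(ii), the excess $\xi_k=G_k(g_k')-\min_DG_k$ satisfies $\E[\xi_k]\le\eta:=C\sqrt{B/M}$. By induction, the cost of the planner is at most $(2MK)^n$.

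Let $r_k^\circ$ be the return of an exact minimizer of $G_k$. For every $r=\langle g,R_k\rangle$ with $g\in D$, optimality gives
\begin{equation}\label{eq:boxfoc}
\E_k\big[(a_{k+1}W_k'(1+r_k^\circ)-cb_{k+1})(r-r_k^\circ)\big]\ge0,\qquad G_k(g)-\min_DG_k\ge W_k'^2\|r-r_k^\circ\|_k^2/C .
\end{equation}
Let $f_j$ be the expected loss of level $j$, and put $\Delta=\sum_k\E[W_k'^2(r_k'-\bar r_k)^2]$. Telescoping and \eqref{eq:boxfoc} yield
\begin{equation}\label{eq:decrease}
f_{j-1}-f_j=\sum_k\E[G_k(\bar g_k)-G_k(g_k')]\ge\Delta/C-CK\eta .
\end{equation}

\emph{A small decrease implies a small error.} Take any competing strategy, with returns $r^*$, wealth $W^*$ and loss $f^*$. Put $Z_k=W_k'-W_k^*$, $z^2=\E[Z_K^2]$ and $Y_k=a_kW_k'-cb_k$. Then
\[
f_j-f^*+z^2=2\E[Y_KZ_K],\qquad Z_{k+1}=Z_k(1+r_k')+W_k^*(r_k'-r_k^*).
\]
By \eqref{eq:boxfoc},
\[
\E_k[Y_{k+1}(r_k'-r_k^*)]\le C(1+W_k')\|r_k'-r_k^\circ\|_k\le C(1+1/W_k')\sqrt{\xi_k}.
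\]
Moreover, the recursions $a_k=\E_k[a_{k+1}(1+\bar r_k)^2]$ and $b_k=\E_k[b_{k+1}(1+\bar r_k)]$ give
\[
\E_k[Y_{k+1}(1+r_k')]-Y_k=\E_k\big[(r_k'-\bar r_k)(W_k'a_{k+1}(2+r_k'+\bar r_k)-cb_{k+1})\big].
\]
Split the right side into a product of means and a covariance. By Assumption \ref{asm:box}, its modulus is at most $C(1+W_k')\|r_k'-\bar r_k\|_k\sqrt{q_k}$, where $q_k=1/K+\Var_k(a_{k+1})+\Var_k(b_{k+1})$. Summing over $k$, and using $Z_0=0$, \eqref{eq:moments} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:boxgap}
f_j-f^*+z^2\le C\sqrt\Delta\,\Big(\E\Big[\sum_kq_kZ_k^2(1+1/W_k')^2\Big]\Big)^{1/2}+CK\sqrt\eta .
\end{equation}

Two estimates control the remaining expectation. First, the recursion for $a_k$ gives $|a_k-\E_k[a_{k+1}]|\le C/K+C(\Var_k(a_{k+1})/K)^{1/2}$. Hence $\Var_k(a_{k+1})\le2(\E_k[a_{k+1}^2]-a_k^2)+C/K$, and likewise for $b$. It follows that $\E_k[\sum_{i\ge k}q_i]\le C$. Summation by parts against the running maximum then gives $\E[\sum_kq_kX_k]\le C\,\E[\max_kX_k]$ for every nonnegative adapted process $X$.

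Second, $Z_{k+1}-Z_k$ has the form $\langle v_k,R_k\rangle$, with $v_k$ known at date $k$. Assumption \ref{asm:box} gives
\[
\E_k[Z_{k+1}^2]\ge(1-2L/K)Z_k^2+\tfrac12\|Z_{k+1}-Z_k\|_k^2 .
\]
Thus $\sum_k\E[(Z_{k+1}-Z_k)^2]\le Cz^2$. Doob's inequality for the martingale part of $Z$, and Assumption \ref{asm:box} for its drift, give $\E[\max_kZ_k^2]\le Cz^2$.

By these two estimates, H\"older's inequality and \eqref{eq:moments}, the expectation in \eqref{eq:boxgap} is at most $Cz^{2(1-\nu)}$. Young's inequality now absorbs $z$. Taking the infimum over competitors, the error $E_j$ of level $j$ satisfies
\[
E_j\le C\Delta^{1/(1+\nu)}+CK\sqrt\eta .
\]

\emph{Conclusion.} Choose $M=\lceil CBK^4\varepsilon^{-8}\rceil$ so that $K\sqrt\eta$ is a sufficiently small multiple of $\varepsilon^2$. Together with \eqref{eq:decrease}, the last bound shows that $E_j\ge\varepsilon$ implies $E_{j-1}-E_j\ge E_j^{1+\nu}/C$. So an error below $\varepsilon$ stays below $\varepsilon$. An error $y\ge\varepsilon$ is halved, or falls below $\varepsilon$, within $1+Cy^{-\nu}$ levels. Since $E_0\le C$, we have $E_n<\varepsilon$ for $n=\lceil C\varepsilon^{-\nu}\rceil$.
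\end{proof}

\appendix
\section{Proofs of auxiliary results}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:inexact}}]
Write $V=V^\pi$ and $V'=V^{\pi'}$. Fix $(k,s,\sigma)$, and let $\hat\Phi$ and $\Phi'$ be the outcomes of the actions of $\hat\pi$ and $\pi'$. The function $x\mapsto V_{k+1}(S',x)-x^2/\rho$ is convex, so
\[
V_{k+1}(S',\hat\Phi)-V_{k+1}(S',\Phi')\ge2\,\partial V_{k+1}(S',\Phi')(\hat\Phi-\Phi')+(\hat\Phi-\Phi')^2/\rho .
\]
We have $\E[\partial V_{k+1}(S',\Phi')\Phi']=(TV)_k(s,\sigma)$. By Lemma \ref{lem:foc} with $x=x'=\sigma$, the first term on the right therefore has nonnegative mean. Hence $\E[(\hat\Phi-\Phi')^2]\le\rho\eta$.

By Theorem \ref{thm:howard}, $x^2/\rho\le V'\le\rho x^2$. In particular $\sqrt{V'_{k+1}}$ is $\sqrt\rho$-Lipschitz in $x$. Minkowski's inequality gives
\[
\E[V_{k+1}'(S',\hat\Phi)]^{1/2}\le V_k'(s,\sigma)^{1/2}+\rho\sqrt\eta\le(1+\rho^{3/2}\sqrt\eta)\,V_k'(s,\sigma)^{1/2}.
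\]
By homogeneity and backward induction, $V_k^{\hat\pi}\le(1+\rho^{3/2}\sqrt\eta)^{2(K-k)}V_k'$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sampling}}]
Write $V=V^{\pi_j}$, so that $x^2/\rho\le V\le\rho x^2$.

(i) Given $y$, the number $N$ has mean $y^2$ and variance at most $y^2$. Hence $\E[N(N-1)\mid y]\le y^4$. The formula for the mean follows by backward induction. Let $(x_i)_{i\ge k}$ follow $\pi_j$ from $(k,s,\sigma)$. The expected number of branches alive at date $i$ is
\[
\E[x_i^2]\le\rho\,\E[V_i(S_i,x_i)]=\rho V_k(s,\sigma)\le\rho^2 .
\]
Summing over $i<K$ bounds the number of invocations. The second moment $m_k(s,\sigma)$ of the output satisfies
\[
m_k(s,\sigma)\le\E[y^2m_{k+1}(S',\sgn y)]+\rho^2\E[y^4],\qquad m_K=1 .
\]
Iterating and using Assumption \ref{asm:B}(ii), we get $m_k\le\E[x_K^2]+B\rho^2\sum_{i=k}^{K-1}\E[x_i^2]\le2KB\rho^4$.

(ii) Let $G=G_k^V(s,\sigma,\cdot)$, and let $u^\circ\in\mathcal U_\sigma$ be a minimizer. The convex function $u\mapsto V_{k+1}(S',\Phi)$ has gradient $V_{k+1}(S',\sgn\Phi)\nabla_u(\Phi^2)$. By (i), the conditional mean of $H_m$ given $u_m$ is therefore a subgradient of $G$ at $u_m$, and $\E[|H_m|^2]\le\Gamma^2$. Projection is nonexpansive, so with $\lambda=\lambda_{j+1}$,
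\[
\E[|u_{m+1}-u^\circ|^2]\le\E[|u_m-u^\circ|^2]-2\lambda\,\E[G(u_m)-G(u^\circ)]+\lambda^2\Gamma^2 .
\]
Sum over $m$, and use $|u_1-u^\circ|\le1$ and Jensen's inequality. The expected excess of the average is at most $1/(2\lambda M_{j+1})+\lambda\Gamma^2/2=\Gamma M_{j+1}^{-1/2}$.
\end{proof}

\end{document}
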